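# The Complexity of Convex Reinforcement Learning for Every Number of Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Reinforcement Learning (RL) scores a policy by a concave function of its state distribution. In the *finite trials* formulation, the function is applied to the empirical distribution of $n$ independent episodes. Optimal policies then depend on the history, and the usual *infinite trials* objective is only a proxy. We determine how much memory and computation this problem requires as $n$ varies. Consider $S$ states, a Lipschitz utility, a small constant error, and $2\le n\le S$. We show that $\Theta((S/n)\log n)$ bits of policy memory are necessary and sufficient. We give a planner that runs in time $2^{O((S^2/n)\log n)}$, and prove that time $2^{o(S^2/n)}$ is impossible under the Gap Exponential Time Hypothesis. In particular, one trial takes time $2^{\Theta(S)}$ while two trials take time $2^{\Theta(S^2)}$. We also prove that the worst-case error $O(\min\{1,\sqrt{S/n}\})$ of the infinite trials proxy is, up to a constant factor, the best achievable in polynomial time unless P = NP. Entropy and KL objectives escape these bounds. For them we obtain time $2^{\tilde O(S/n)}$ up to polynomial factors, and a polynomial-time approximation scheme when $n=\Omega(S)$.

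## 1 Introduction

Standard RL maximizes a linear function of the state distribution of a policy. Exploration, imitation and several other tasks call for a concave function instead, and they are jointly studied as *convex* RL [1, 2, 3]. In a tabular model this extension is benign: memoryless policies are optimal, and a convex program finds one.

Mutti, De Santi, De Bartolomeis and Restelli [4] pointed out that this theory evaluates the utility at an *expected* distribution, whereas a deployed policy produces the *empirical* distribution of finitely many episodes. They bounded the error caused by confusing the two. For one episode, they gave an exact dynamic program of exponential size whose solution depends on the history. They expected similar conclusions for $n>1$, and they proposed to look for approximate methods that target the finite trials objective directly. Later work showed that exact single trial planning is NP-hard [5, 6, 7].

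This leaves three questions. How much of its history must a good policy remember? How long does it take to find such a policy when $n>1$? Can any efficient method guarantee more than the infinite trials proxy?

We answer these questions for Lipschitz utilities, the class considered in [4]. Table 1 summarizes the answers at constant accuracy.

| Number of trials | Bits of memory | Planning time |
|---|---|---|
| $n=1$ | $\Theta(S)$ | $2^{\Theta(S)}$ |
| constant $n\ge2$ | $\Theta(S)$ | $2^{\Theta(S^2)}$ |
| $2\le n\le S$ | $\Theta((S/n)\log n)$ | between $2^{\Omega(S^2/n)}$ and $2^{O((S^2/n)\log n)}$ |
| $n\ge 4L^2S/\varepsilon^2$ | $0$ | polynomial |

*Table 1: Worst-case cost of error $\varepsilon$ for a concave $L$-Lipschitz utility, when $\varepsilon/L$ is a sufficiently small constant. Polynomial factors are omitted. The time lower bounds assume Gap-ETH, and all other entries are unconditional.*

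Section 3 shows that memory and trials are interchangeable: remembering $k$ sampled states reduces the error bound as much as multiplying $n$ by $k$. Section 4 gives the planner and our main result, the corresponding lower bound. Section 5 gives a faster algorithm for pure exploration and KL imitation. All proofs are in the Appendix.

## 2 Preliminaries

We write $[T]=\{1,\dots,T\}$ and $(x)_+=\max\{x,0\}$. The simplex over a set $\mathcal X$ is $\Delta(\mathcal X)$, and $e_s$ is the unit vector of $s$.

### 2.1 Markov Decision Processes

A Markov Decision Process (MDP) $\mathcal M=(\mathcal S,\mathcal A,P,T,\mu)$ has $S$ states, $A$ actions, a transition model $P$, a horizon $T$ and an initial distribution $\mu$. An episode $s_1,\dots,s_T$ has empirical distribution $d=\frac1T\sum_t e_{s_t}$. The class $\Pi$ contains all randomized policies that depend on the history of the current episode. For $\pi\in\Pi$, we let $d_n$ be the average of $d$ over $n$ independent episodes of $\pi$, and $d^\pi=\mathbb E[d]$.

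A policy has *$b$ bits of memory* if it keeps a register with at most $2^b$ values and a fixed initial value $w_0$. At step $t$ it draws $(a_t,w_t)$ from a distribution that depends only on $(t,s_t,w_{t-1})$. The case $b=0$ gives the Markovian, possibly non-stationary, policies.

### 2.2 The Finite Trials Objective

**Assumption 2.1 (Concave and Lipschitz).** The utility $\mathcal F:\Delta(\mathcal S)\to\mathbb R$ is concave, and $|\mathcal F(x)-\mathcal F(y)|\le L\|x-y\|_1$ for all $x,y$.

This assumption is in force except where stated otherwise. We study the following problem from [4].

> **Finite Trials Convex RL**
> $$\zeta_n^*:=\max_{\pi\in\Pi}\zeta_n(\pi),\qquad \zeta_n(\pi):=\mathbb E_\pi\big[\mathcal F(d_n)\big].$$

A policy is *$\varepsilon$-optimal* if $\zeta_n(\pi)\ge\zeta_n^*-\varepsilon$. The infinite trials objective is $\zeta_\infty(\pi)=\mathcal F(d^\pi)$. Our baseline is a routine sharpening of the approximation bound in [4].

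**Proposition 1 (Infinite Trials Proxy).** *Some Markovian policy maximizes $\zeta_\infty$, and every maximizer is $L\sqrt{S/n}$-optimal for $\zeta_n$.*

The proxy therefore suffices when the ratio
$$\kappa:=\frac{L^2S}{n\varepsilon^2}$$
is at most one. We are interested in what happens when it is larger.

### 2.3 Computational Model

A planner receives $\mathcal M$, the numbers $n$ and $T$ in unary, and an evaluation oracle for $\mathcal F$. We write $\mathrm{poly}$ for a polynomial in $L/\varepsilon$ and in the bit length of the input and the oracle's answers. When $\kappa\le1/4$, maximizing $\zeta_\infty$ to accuracy $\varepsilon/2$ by convex programming gives an $\varepsilon$-optimal policy in $\mathrm{poly}$ time.

Our lower bounds start from the promise problem *Gap-SAT*, with constants $\gamma>0$ and $\omega\ge3$. The input is a CNF formula with $M$ clauses, each on at most three distinct variables. Every variable occurs in at least one and at most $\omega$ clauses. The task is to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least $\gamma M$ clauses. For suitable constants, the following hold.

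- Gap-SAT is NP-hard [8, 9].
- Under the Exponential Time Hypothesis (ETH), it has no algorithm with time $2^{M/\log^aM}$, for some constant $a$ [8, 9, 10].
- Under Gap-ETH [11, 12], with formula size measured in clauses, it has no algorithm with time $2^{o(M)}$. The occurrence bound comes from the linear-size reduction of [9].

## 3 Memory in Finite Trials

Consider a register with $k$ slots, each holding a state. After $s_t$ is observed, each slot is independently overwritten by $s_t$ with probability $1/t$. This is reservoir sampling [13]. We call the empirical distribution $m_t$ of the slots the *sketch*. It takes
$$K=\binom{S+k-1}{k}$$
values, and $\log K=O(k\log(2+S/k))$.

**Theorem 1 (Compression).** *For every $\pi\in\Pi$ and $k\ge1$, there is a policy $\pi_k$ whose only memory is the sketch, such that*
$$|\zeta_n(\pi)-\zeta_n(\pi_k)|\le 2L\sqrt{\frac{S}{nk}}$$
*for every $n$ and every $L$-Lipschitz $\mathcal F$, concave or not.*

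The bound has the form of Proposition 1 with $nk$ in place of $n$. It does not involve the horizon, and the register update does not depend on the dynamics or the utility. For $\kappa\ge1$, the choice $k=\lceil4\kappa\rceil$ gives an $\varepsilon$-optimal policy with $O(\kappa\log(2+S/\kappa))$ bits. The next theorem bounds what any other use of memory can achieve.

**Theorem 2 (Memory Lower Bound).** *There are constants $c,C>0$ with the following property. Whenever $\varepsilon\le L/100$ and $\min\{\kappa,S\}\ge C$, there is an instance with at most $S$ states on which every $\varepsilon$-optimal policy has at least*
$$c\,\min\{\kappa,S\}\,\log(2+S/\kappa)$$
*bits of memory.*

The two theorems match up to a constant factor throughout the range $C\le\kappa=O(S)$. At a small constant accuracy, this covers every $n\le S$.

**Challenged Assumption 1.** *A near-optimal finite trials policy has to track all of its visit counts.*

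## 4 Planning in Finite Trials

For one trial, $\zeta_1$ is linear in the law of an episode, which is why dynamic programming applies. For $n\ge2$, the objective is a polynomial of degree $n$ in that law, and it need not be concave. Even after compression, a grid search over laws takes time doubly exponential in $S$ when $n$ is constant.

### 4.1 An Approximation Scheme

Let $Q$ be the set of laws of the final sketch $m_T$ that policies can achieve. It is the projection of an explicit polytope. For a law $q$ over sketches, let
$$G(q)=\mathbb E\big[\mathcal F(\bar m)\big],\qquad \bar m=\text{the average of $n$ independent draws from }q .$$
Our planner enumerates the laws $\hat q$ that are uniform on a short list of sketches. For each of them, it solves a linear program to look for a $q\in Q$ that the utility cannot distinguish from $\hat q$. It returns a policy for the best $q$ found.

**Theorem 3 (Planning).** *Let $\varepsilon\le L$, $\kappa\ge1/4$ and $k=\lceil16\kappa\rceil$. A deterministic algorithm finds an $\varepsilon$-optimal policy, and estimates $\zeta_n^*$ within $\varepsilon$, in time*
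$$K^{O\left(S(L/\varepsilon)^2\log(2+L/\varepsilon)\right)}\cdot\mathrm{poly}.$$
*For $n=1$, time $K^{O(1)}\cdot\mathrm{poly}$ suffices.*

For constant $\varepsilon/L$, these bounds are $2^{O((S^2/n)\log n)}$ when $2\le n\le S$ and $2^{O(S)}$ when $n=1$.

### 4.2 Hardness for Every Number of Trials

The extra factor $S$ in the exponent for $n\ge2$ is inherent to the problem.

**Theorem 4 (Hardness).** *There is a constant $c>0$, depending only on the constants of Gap-SAT, with the following property. Let $n=n(S)\ge2$ be nondecreasing, polynomially bounded and computable in time polynomial in $S$. Consider the problem of estimating $\zeta_n^*$ within*
$$c\,L\,\min\Big\{1,\sqrt{S/n}\Big\}.$$

1. *The problem is NP-hard.*
2. *Under Gap-ETH, it has no algorithm with time $2^{o(S+S^2/n)}\cdot\mathrm{poly}$.*
3. *Under ETH, it has no algorithm with time $2^{(S+S^2/n)/\log^{a'}S}\cdot\mathrm{poly}$, for some constant $a'$.*

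*These claims hold even if $A\le7$, $T\le S$, and $\mathcal F$ is computable in polynomial time. For $n=1$, they hold with $S$ in place of $S+S^2/n$.*

The value of a policy can be estimated by simulation. So, under the randomized versions of these hypotheses, the bounds also apply to algorithms that only return a policy executable within the same time.

The quadratic exponent arises because independent episodes of one policy behave like provers who share a strategy and cannot communicate. In our reduction, each episode starts in a random one of $\Theta(S)$ states and must report $\Theta(S/n)$ bits associated with that state. A policy thus encodes $\Theta(S^2/n)$ bits, far more than one batch reveals, and the utility cross-checks the reports. The difficulty is to perform these checks with a utility that is concave, has a constant Lipschitz bound, and sees only pooled visit counts.

**Challenged Assumption 2.** *The single trial problem is representative of the complexity of $n$ trials.*

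For large $n$ we use a second reduction, in which minimizing sampling noise amounts to solving an exact cover problem. It needs only horizon two and an $\ell^1$ feature matching utility. Every policy is $2L$-optimal, so Proposition 1 matches the threshold in Theorem 4 up to a constant factor for all $n$.

**Challenged Assumption 3.** *Some efficient method has a better worst-case error rate than the infinite trials proxy.*

## 5 A Faster Algorithm for Exploration and Imitation

Theorem 4 shows that faster methods must exploit more than concavity. Two central objectives of convex RL allow this. Let $H(d)=-d\cdot\log d$, and consider $\mathcal F(d)=H(d)+r\cdot d$ with $r\in\mathbb R^S$. The choice $r=0$ is pure exploration. For an expert distribution $d_E$ of full support, the choice $r=\log d_E$ gives $-\mathrm{KL}(d\|d_E)$. These utilities are not Lipschitz, and the next result does not use Assumption 2.1.

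**Theorem 5 (Entropy and KL).** *Let $\mathcal F(d)=H(d)+r\cdot d$. Then $G$ is concave for every $n$ and $k$. Moreover, let $\varepsilon\in(0,1]$ and*
$$k=\Big\lceil \frac{C S}{n\varepsilon^2}\log^2\frac{2+S/n}{\varepsilon}\Big\rceil$$
*for a suitable constant $C$. An $\varepsilon$-optimal policy can be computed by solving $O(n^2\log S/\varepsilon)$ standard MDPs with $SK$ states. The total time is polynomial in $K$, $1/\varepsilon$ and the input length.*

Since $K\le S^k$, the exponent at constant accuracy falls from about $S^2/n$ to about $S/n$. For $n=\Omega(S)$, this is a polynomial-time approximation scheme. Theorem 4 rules out such a scheme for general concave Lipschitz utilities at $n=\Theta(S)$, unless P = NP.

## 6 Related Work

The finite trials formulation is due to Mutti et al. [4], and [5, 6] study the need for non-Markovian policies and the NP-hardness of exact optimization. Santos et al. bound the finite trials mismatch of a fixed policy over infinite horizons [14]. They also prove NP-hardness and develop tree search for one discounted trial [7]. De Paola et al. [15] apply policy gradients to the entropy of parallel agents. We are not aware of earlier tight memory bounds, approximation thresholds, or nearly tight running times as functions of $n$.

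Compact history-dependent policies are known for other objectives. Rohwedder and Zenklusen [16] obtain multiplicative approximations for one trajectory of a submodular MDP by remembering a few states. Poiani et al. [17] compress the history for max@$k$ objectives with sequentially adaptive rollouts.

Our proofs borrow several ideas. Ben-Eliezer and Yogev [18] used martingales to analyze reservoir sampling on adaptive streams. Enumerating sparse strategies goes back to Althöfer [19] and to Lipton, Markakis and Mehta [20]. The closest antecedent of the quadratic exponent is the work of Aaronson, Impagliazzo and Moshkovitz [21] on games with independent questions (see also [12]). Our grouping of a formula follows the style of Babichenko, Papadimitriou and Rubinstein [22]. In those games, the referee applies an arbitrary predicate to separately received answers. Our contribution is to implement it with a concave Lipschitz function of pooled counts, using a number of states that gives the right exponent for each $n$. The second reduction is related to minimum entropy set cover [23]. Frank–Wolfe methods for infinite trials convex RL appear in [1, 3].

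## 7 Conclusion and Future Directions

The two costs of finite trials convex RL depend on $n$ in different ways. Memory decreases roughly as $S/n$. Planning time jumps between one and two trials, decreases as $2^{\tilde\Theta(S^2/n)}$, and remains exponential until $n$ is within a constant factor of the point where the infinite trials proxy suffices.

Three questions remain open. The time bounds differ by a factor $\log n$ in the exponent. We have located the accuracy threshold for every $n$, but not the best exponent for errors far below it. Finally, we assumed a known model, and it would be interesting to find the number of trials at which an unknown concave utility becomes efficiently learnable.

## References

[1] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[2] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári, M. Wang. Variational policy gradient method for reinforcement learning with general utilities. NeurIPS, 2020.

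[3] T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.

[4] M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Challenging common assumptions in convex reinforcement learning. NeurIPS, 2022.

[5] M. Mutti, R. De Santi, M. Restelli. The importance of non-Markovianity in maximum state entropy exploration. ICML, 2022.

[6] M. Mutti, R. De Santi, P. De Bartolomeis, M. Restelli. Convex reinforcement learning in finite trials. JMLR 24(250), 2023.

[7] P. P. Santos, A. Sardinha, F. S. Melo. Solving general-utility Markov decision processes in the single-trial regime with online planning. ICLR, 2026.

[8] I. Dinur. The PCP theorem by gap amplification. JACM, 2007.

[9] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.

[10] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

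[11] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.

[12] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[13] J. S. Vitter. Random sampling with a reservoir. ACM TOMS, 1985.

[14] P. P. Santos, A. Sardinha, F. S. Melo. The number of trials matters in infinite-horizon general-utility Markov decision processes. ICML, 2025.

[15] V. De Paola, R. Zamboni, M. Mutti, M. Restelli. Enhancing diversity in parallel agents: A maximum state entropy exploration story. arXiv:2505.01336, 2025.

[16] L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[17] R. Poiani, M. Bernasconi, A. Celli. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.

[18] O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. PODS, 2020.

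[19] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. Linear Algebra and its Applications, 1994.

[20] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.

[21] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.

[22] Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS, 2016.

[23] E. Halperin, R. Karp. The minimum-entropy set cover problem. Theoretical Computer Science, 2005.

[24] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[25] D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Transactions on Information Theory, 1996.

[26] S. Szarek. On the best constants in the Khinchin inequality. Studia Mathematica, 1976.

[27] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

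## A Proofs

We use two standard facts.

**Fact 1** ([24, Theorem 5.5.1])**.** In a finite-horizon MDP, possibly with time-dependent transitions, every policy has a Markovian counterpart with the same law of $(s_t,a_t)$ at each $t$. These laws form the polytope defined by the flow constraints. Normalizing a point of the polytope gives the Markovian policy.

**Fact 2** (for example, [25])**.** There is a rational $\delta\in(0,1)$ such that, for every $j$, there are $\ell=O(j)$ and polynomial-time maps $\mathrm{Enc}:\{0,1\}^j\to\{0,1\}^\ell$ and $\mathrm{Dec}:\{0,1\}^\ell\to\{0,1\}^j$ with the following property. If $z$ differs from $\mathrm{Enc}(\alpha)$ in fewer than $\delta\ell$ positions, then $\mathrm{Dec}(z)=\alpha$.

### A.1 Proof of Proposition 1

A Markovian maximizer exists by Fact 1. For any maximizer $\pi^\star$ and any $\pi$,
$$\zeta_n(\pi)\le\mathcal F(d^\pi)\le\mathcal F(d^{\pi^\star})\le\zeta_n(\pi^\star)+L\,\mathbb E_{\pi^\star}\|d_n-d^{\pi^\star}\|_1\le\zeta_n(\pi^\star)+L\sqrt{S/n}.$$
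The first step is Jensen's inequality. The last uses Cauchy–Schwarz and $\mathbb E\|d_n-d^{\pi^\star}\|_2^2\le1/n$. ∎

### A.2 Proof of Theorem 1 (Compression)

The slots are treated symmetrically, so the law of $m_t$ given the past and $s_t$ depends only on $(t,s_t,m_{t-1})$. Hence $(s_t,m_t)$ is the state of an MDP $\mathcal M_k$ with $SK$ states and time-dependent transitions. Every policy of $\mathcal M_k$ is a randomized policy of $\mathcal M$. Conversely, every policy of $\mathcal M$ is a policy of $\mathcal M_k$ that ignores the sketch.

**Lemma 1.** *For every policy of $\mathcal M_k$, we have $\mathbb E[m_T]=\mathbb E[d]$. If $\bar m$ averages the final sketches of the $n$ episodes that form $d_n$, then $\mathbb E\|\bar m-d_n\|_1\le\sqrt{S/(nk)}$.*

*Proof.* Let $Z_t=t\,m_t-\sum_{i\le t}e_{s_i}$, so that $Z_1=0$ and $Z_T=T(m_T-d)$. For $t\ge2$, let $c_j$ be the content of slot $j$ before step $t$, and let $\xi_j$ indicate that it is overwritten. Since $m_t=m_{t-1}+\frac1k\sum_j\xi_j(e_{s_t}-e_{c_j})$, we get
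$$Z_t-Z_{t-1}=\frac1k\sum_{j=1}^k(t\xi_j-1)(e_{s_t}-e_{c_j}).$$
Given the past and $s_t$, the variables $t\xi_j-1$ are independent, with mean $0$ and variance $t-1$. Thus $Z_t$ is a martingale even if the actions depend on the sketch, and
$$\mathbb E\|Z_T\|_2^2\le\sum_{t=2}^T\frac{2(t-1)}k\le\frac{T^2}k .$$
So $m_T-d$ has mean zero and second moment at most $1/k$. Independence of the episodes gives $\mathbb E\|\bar m-d_n\|_2^2\le1/(nk)$, and Cauchy–Schwarz concludes. ∎

Write $q^\pi$ for the law of $m_T$ under $\pi$. By Lemma 1, every policy of $\mathcal M_k$ satisfies
$$|\zeta_n(\pi)-G(q^\pi)|\le L\sqrt{S/(nk)}. \tag{1}$$
Let $\pi_k$ be the Markovian counterpart of $\pi$ in $\mathcal M_k$. Its only memory is the sketch, and $q^{\pi_k}=q^\pi$. Applying (1) to both policies proves the theorem. ∎

### A.3 Proof of Theorem 2 (Memory Lower Bound)

**Lemma 2.** *If $Z_1,\dots,Z_n$ are i.i.d. bounded integers with $\Pr(Z_1\ne0)\ge p>0$, then*
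$$\mathbb E\Big|\sum_iZ_i\Big|\ge\frac{np}{3\sqrt{2(1+np)}}.$$

*Proof.* Write $Z_I=\sum_{i\in I}Z_i$ and $E=\mathbb E|Z_{[n]}|$. Jensen's inequality gives $\mathbb E|Z_I|\le E+(n-|I|)\,|\mathbb EZ_1|$ and $n|\mathbb EZ_1|\le E$. Hence $\mathbb E|Z_I-Z_{[n]\setminus I}|\le3E$ for every $I$.

Average over a uniform subset $I$, and apply Khinchin's inequality $\mathbb E|\sum_i\pm z_i|\ge\|z\|_2/\sqrt2$ [26]. This gives $3E\ge\mathbb E\sqrt{V/2}$ for $V\sim\mathrm{Bin}(n,p)$. By Hölder's inequality,
$$\mathbb E\sqrt V\ge\frac{(\mathbb EV)^{3/2}}{(\mathbb EV^2)^{1/2}}\ge\frac{np}{\sqrt{1+np}}.\qquad∎$$

By scaling, assume $L=1$. Set $r=\max\{256,\lceil10^4n\varepsilon^2\rceil\}$ and $k=\lfloor(S-1)/(2r)\rfloor$. Since $n\varepsilon^2=S/\kappa$, for large $C$ we have $k=\Theta(\min\{\kappa,S\})\ge1$ and $\log r=\Theta(\log(2+S/\kappa))$.

The MDP has $T=2k+1$ layers. In layer $j\in[k]$, the environment draws $X_j$ uniformly from $[r]$, and the state is $(j,X_j)$. The next layer is a single hub state. In each of the last $k$ layers, the agent chooses $Y_j\in[r]$ and visits a state $(j,Y_j)'$. The utility is
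$$\mathcal F(d)=-\sum_{j,i}\big|d(j,i)-d((j,i)')\big| ,$$
which is concave and $1$-Lipschitz. Choosing $Y=X$ attains $\zeta_n^*=0$.

Take a policy with $b\le\frac k4\log_2r$ bits. Given the register value $w$ on entering the hub, $Y$ has a law $\nu_w$ that does not depend on $X$. A fixed vector agrees with $X$ in at least $k/2$ places with probability at most $2^kr^{-k/2}$. Summing over $w$, the probability that $Y$ does so is at most $2^{b+k}r^{-k/2}\le r^{-k/8}\le\frac12$.

The numbers $p_{ji}=\Pr(X_j=i\ne Y_j)$ therefore sum to at least $k/4$, and each is at most $1/r$. Apply Lemma 2 to the difference of the visit counts of $(j,i)$ and $(j,i)'$. Using $T\le3k$,
$$-\zeta_n(\pi)\ge\frac1{nT}\sum_{j,i}\frac{np_{ji}}{3\sqrt{2(1+n/r)}}\ge\frac1{51\sqrt{1+n/r}}>\varepsilon ,$$
where the last step holds because $\varepsilon^2(1+n/r)\le2\cdot10^{-4}$. ∎

### A.4 Proof of Theorem 3 (Planning)

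With $k=\lceil16\kappa\rceil$, the right side of (1) is at most $\varepsilon/4$. It suffices to find $q\in Q$ with $G(q)\ge\max_QG-\varepsilon/2$, together with its policy. For $n=1$, the function $G$ is linear, and backward induction in $\mathcal M_k$ maximizes it.

For general $n$, let $\mathcal Y$ be the set of sums of $n-1$ sketches. Since $nk\le20SL^2/\varepsilon^2$,
$$\log|\mathcal Y|\le\log\binom{S+nk}{S}=O\big(S\log(2+L/\varepsilon)\big).$$
For $y\in\mathcal Y$, define $f_y(m)=\frac nL\mathcal F\big(\frac{y+m}n\big)$. Its values lie in an interval of length $2$. Set
$$\|q-q'\|_{\mathcal Y}=\max_{y\in\mathcal Y}|\mathbb E_qf_y-\mathbb E_{q'}f_y| .$$
Replacing the $n$ draws from $q$ by draws from $q'$, one at a time, gives
$$|G(q)-G(q')|\le L\|q-q'\|_{\mathcal Y}. \tag{2}$$

Let $q^*$ maximize $G$ over $Q$, and put $\eta=\varepsilon/(4L)$ and $R=\lceil2\eta^{-2}\log(4|\mathcal Y|)\rceil$. By Hoeffding's inequality and a union bound, the empirical law $\hat q$ of $R$ draws from $q^*$ satisfies $\|\hat q-q^*\|_{\mathcal Y}\le\eta$ with probability at least $1/2$. In particular, such a list of $R$ sketches exists.

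The algorithm enumerates all $K^R$ lists. For each, it looks for a point of the flow polytope of $\mathcal M_k$ whose final sketch law $q$ satisfies $\|q-\hat q\|_{\mathcal Y}\le\eta$. This is a linear program with $2|\mathcal Y|$ additional constraints. If it is feasible, the algorithm computes $G(q)$ by $n$ convolutions, each on at most $\binom{S+nk}{S}$ points.

For the list identified above, $q^*$ is feasible, and every feasible $q$ satisfies $\|q-q^*\|_{\mathcal Y}\le2\eta$. By (2), $G(q)\ge G(q^*)-\varepsilon/2$. The running time is $K^{O(R)}\cdot\mathrm{poly}$. ∎

### A.5 Proof of Theorem 4 (Hardness)

Fix a Gap-SAT formula with $M$ clauses, and hence at most $3M$ variables. We may assume that $M$ exceeds any fixed constant. With $\delta$ from Fact 2, define the constants
$$\Lambda=\frac{24}\delta,\qquad c_0=\frac{\gamma}{1152\,\omega^3},\qquad B=\Big\lceil\frac{5\Lambda}{c_0}\Big\rceil\ge6 .$$

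**Lemma 3 (Few Trials).** *Let $2\le n\le M/B^2$. One can construct in polynomial time an MDP with $O(\sqrt{Mn})$ states and three actions, and a concave $24\Lambda$-Lipschitz utility computable in polynomial time, with the following property. If the formula is satisfiable, then $\zeta_n^*\ge-c_0$. If it is far, then $\zeta_n^*\le-2c_0$.*

*Proof.* **Step 1: groups and tests.** Let $D$ be the least multiple of $B$ that is at least $\sqrt{M/n}$, so that $M\le nD^2\le4M$. Let $N=3\omega nD$. Split the clauses into $N$ *clause groups* of size at most $D$, allowing empty groups.

Next split the variables into $N$ *variable groups* of size at most $D$, so that no two variables of one group occur in the same clause group. This can be done greedily. When a variable is inserted, at most $3\omega D$ groups contain a conflicting variable, and at most $3M/D\le3nD$ groups are full. Since $(\omega-1)(n-1)>1$, these two numbers sum to less than $N$.

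A *label* of a group is a string in $\{0,1\}^{2D}$. For a variable group, it specifies a truth value for each variable. For a clause group, it selects one literal of each clause, through a fixed surjection from two bits onto the literals.

Each occurrence of a variable in a clause defines a *test*, which joins the clause's group $u$ to the variable's group $v$. The test *fails* on a pair of labels if this literal is selected and false. If the formula is satisfiable, some labeling passes all tests. If it is far, every labeling fails at least $\gamma M$ tests. All tests joining a given pair $(u,v)$ concern one variable, so there are at most $\omega$ of them. Thus, for a far formula,
$$\text{every labeling fails a test on at least }\gamma M/\omega\text{ pairs }(u,v). \tag{3}$$

**Step 2: the MDP.** Take the code of Fact 2 for messages of $2D$ bits, with length $\ell=O(D)$. A *block* consists of $\ell$ layers, each with one state for bit $0$ and one for bit $1$. Create $Bn$ blocks for the clause groups and another $Bn$ for the variable groups. Assign exactly $N/(Bn)$ groups to each block, and write $\beta(u)$ for the block of group $u$. Add one state for each group and an absorbing sink. There are $O(nD)=O(\sqrt{Mn})$ states.

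The horizon is $T=2\ell$, and the initial state is uniform over the $2N$ groups. The actions are *stay*, $0$ and $1$. In a group state $u$, *stay* loops, and a bit leads to that bit's state in the first layer of $\beta(u)$. Inside a block, a bit leads to that bit's state in the next layer, and *stay* acts as $0$. The last layer leads to the sink.

An episode is *regular* if it spends exactly $\ell$ steps in its group state. It then spends the other $\ell$ steps writing a word $z\in\{0,1\}^\ell$. We denote by $\hat z\in\{0,1\}^{2\ell}$ the indicator of the block states that it visits.

**Step 3: a convex function for each test.** For a test $e$, let $\mathcal P_e\subseteq\{0,1\}^{4\ell}$ contain the vectors $(\hat z,\hat z')$ such that $z$ and $z'$ are the codewords of two labels that pass $e$. This set is nonempty. Put $\rho=\delta\ell/2$, and for $y\in[0,1]^{4\ell}$ define
$$\Phi_e(y)=1-\sum_{p\in\mathcal P_e}\Big(1-\frac{\|y-p\|_2^2}\rho\Big)_+^2+\frac4\rho\big(\|y\|_2^2-2\ell\big).$$

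Round $y$ to two words by taking the larger coordinate in each layer, and decode them. A layer where the rounding disagrees with $p$ contributes at least $1/2$ to $\|y-p\|_2^2$. So if $\|y-p\|_2^2<\rho$, fewer than $\delta\ell$ layers disagree, and decoding recovers the labels of $p$. Hence at most one term of the sum is nonzero, and it can be found in polynomial time.

The function $\Phi_e$ is continuously differentiable. Where a term of the sum is nonzero, its Hessian is at most $8(y-p)(y-p)^\top/\rho^2\preceq(8/\rho)I$. The last term of $\Phi_e$ has Hessian $(8/\rho)I$, so $\Phi_e$ is convex. On the cube, its partial derivatives are at most $4/\rho+8/\rho=\Lambda/\ell$ in absolute value.

Extend it to all nonnegative $x\in\mathbb R^{4\ell}$ by
$$g_e(x)=\min_{y\in[0,1]^{4\ell}}\Big\{\Phi_e(y)+\frac\Lambda\ell\|x-y\|_1\Big\}.$$
This function is convex and $(\Lambda/\ell)$-Lipschitz. By the derivative bound, the minimum is attained at the coordinatewise minimum of $x$ and $1$. So $g_e$ is computable in polynomial time and equals $\Phi_e$ on the cube. A pair of words has $\|(\hat z,\hat z')\|_2^2=2\ell$, and therefore
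$$g_e=0\text{ on }\mathcal P_e,\qquad g_e(\hat z,\hat z')=1\ \text{ if }(\mathrm{Dec}\,z,\mathrm{Dec}\,z')\text{ fails }e. \tag{4}$$

**Step 4: the utility.** For a nonnegative vector $x$ indexed by the states, and a test $e$ joining $u$ and $v$, let $x_e$ be the restriction of $x$ to the blocks $\beta(u)$ and $\beta(v)$. Call a set of tests a *matching* if no two of them use the same block. Define
$$W_e(x)=g_e(x_e)+4\Lambda\Big(\frac{x(u)+x(v)}\ell-2\Big),\qquad \Psi_0(x)=\max_{\text{matchings }E}\ \sum_{e\in E}W_e(x).$$
The function $\Psi_0$ is convex, and maximum weight bipartite matching computes it in polynomial time. The tests of a matching read disjoint coordinates, so $\Psi_0$ is $(4\Lambda/\ell)$-Lipschitz. Let $x(\mathrm{blocks})$ be the sum of $x$ over all block states, and set
$$\Psi(x)=\Psi_0(x)+\frac{8\Lambda}\ell\big(x(\mathrm{sink})+n\ell-x(\mathrm{blocks})\big),\qquad\mathcal F(d)=-\frac1n\Psi(2n\ell\,d).$$
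Then $\mathcal F$ is concave and $24\Lambda$-Lipschitz. From now on, $x=2n\ell\,d_n$ is the vector of visit counts.

If episode $i$ spends $\tau_i$ steps in its group state, the parenthesis in $\Psi$ equals $\sum_i|\tau_i-\ell|$. Replace episode $i$ by the regular episode with the same group and word, padding an unfinished word with zeros. This moves $x$ by $2|\tau_i-\ell|$ in $\ell^1$, so it does not increase $\Psi$. We may thus assume that the episodes are i.i.d. and regular, in which case $\Psi=\Psi_0$.

Suppose that $a$ and $a'$ episodes enter the two blocks of $e$. Comparing $x_e$ with a point of $\mathcal P_e$ gives $g_e(x_e)\le\Lambda(a+a'+2)$. We obtain three properties.

- (i) Always, $W_e\le5\Lambda(a+a')$.
- (ii) If $a,a'\le1$, and one of $u,v$ is not the group of any episode, then $W_e\le0$.
- (iii) If $a=a'=1$, and the two episodes have groups $u,v$ and words $z,z'$, then $W_e=g_e(\hat z,\hat z')$.

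**Step 5: satisfiable formulas.** Fix a labeling that passes all tests, and let each episode write the codeword of its group's label. By (ii), (iii) and (4), a test with $W_e>0$ uses a block entered by at least two episodes. Charge each such test of a matching to the more loaded of its two blocks. By (i), $\Psi$ is at most $10\Lambda$ times the number of episodes that share their block with another episode.

The block of each episode is uniform over $2Bn$ blocks, so this number has expectation at most $n/(2B)$. Hence $\zeta_n^*\ge-5\Lambda/B\ge-c_0$.

**Step 6: far formulas.** Fix a policy. An ordered pair of episodes is a *conflict* if the first has a clause group $u$, the second has a variable group $v$, and their decoded words fail a test joining $u$ and $v$.

For every group, independently draw a decoded word from the policy's conditional law given that group. Apply (3) to this random labeling and take expectations. It follows that each ordered pair of distinct episodes is a conflict with probability at least $\gamma M/(4\omega N^2)$.

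Call a conflict *isolated* if no third episode enters $\beta(u)$ or $\beta(v)$, and no third episode has a group joined by a test to $u$ or $v$. At most $3D+\omega D\le2\omega D$ groups are joined to $u$ or $v$. Given the pair, each third episode violates these conditions with probability at most
$$\frac1{Bn}+\frac{2\omega D}{2N}=\frac1{Bn}+\frac1{3n}\le\frac1{2n}.$$
A conflict is therefore isolated with conditional probability at least $1/2$.

Two isolated conflicts cannot share an episode, since its other partner would be a third episode joined to it by a test. They then cannot share a block either. Choosing one failed test from each isolated conflict gives a matching, and each of its tests has $W_e=1$ by (iii) and (4). Thus
$$\mathbb E[\Psi]\ge\frac{n(n-1)\gamma M}{8\omega N^2}=\frac{(n-1)\gamma}{72\,\omega^3}\cdot\frac M{nD^2}\ge\frac{n\gamma}{576\,\omega^3}=2c_0n .\qquad∎$$

**Lemma 4 (Many Trials).** *Let $n\ge2$ and $n>M/B^2$. In time polynomial in $M$ and $n$, one can construct a number $\zeta_0$ and an instance with $O(M)$ states, $A=7$, $T=2$ and $L=1$, with the following property. If the formula is satisfiable, then $\zeta_n^*\ge\zeta_0$. If it is far, then $\zeta_n^*\le\zeta_0-\Omega(\sqrt{M/n})$.*

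*Proof.* **Step 1: exact cover.** Let $\sigma=\omega+1$. For every occurrence of a variable $X$ in a clause $C$, create elements $(C,X,0)$ and $(C,X,1)$. Create two kinds of sets.

- For a variable $X$ and a value $b$, one set contains $(C,X,b)$ for every clause $C$ in which $X$ occurs.
- For a clause $C$ and an assignment $\alpha$ to its variables that satisfies it, one set contains $(C,X,1-\alpha_X)$ for every variable $X$ of $C$.

Give each variable and each clause private elements, contained in all of its sets, so that every set has size $\sigma$. Each receives at least one private element. The number of elements is $U=\Theta(M)$, and we may assume $U\ge4\sigma$. Each element lies in at least one and at most seven sets.

A satisfying assignment gives an exact cover. Conversely, a family of disjoint sets contains at most one set per variable, and so defines an assignment, completed arbitrarily. If the family has a set for a clause and for each of its variables, disjointness forces the clause to be satisfied. A clause or variable with no set leaves a private element uncovered, and it accounts for at most $\omega$ violated clauses. For a far formula, every disjoint family thus leaves at least $\gamma M/\omega$ elements uncovered.

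**Step 2: the instance.** An episode starts at a uniform element. The action chooses a set $j$ containing that element, and the second state is $(j,+)$ or $(j,-)$ with equal probability. The utility is
$$\mathcal F(d)=-\sum_j|d(j,+)-d(j,-)| .$$
Let $\lambda_j\in[0,\sigma]$ be the sum, over the elements of $j$, of the probability of choosing $j$ there. Then $\sum_j\lambda_j=U$, and
$$\zeta_n(\pi)=-\frac1{2n}\sum_j\varphi(\lambda_j),\qquad\varphi(\lambda)=\mathbb E|\xi_1+\dots+\xi_n| ,$$
where the $\xi_i$ are independent, equal each of $\pm1$ with probability $\lambda/(2U)$, and are zero otherwise.

**Step 3: the noise is strictly concave in the load.** Let $w=w(\theta)=(1-\cos\theta)/U$, so that $0\le\sigma w\le1/2$. We use the identities $|t|=\frac2\pi\int_0^\infty(1-\cos t\theta)\,\theta^{-2}d\theta$ and $\mathbb E\cos(\theta\sum_i\xi_i)=(1-\lambda w)^n$. They give $\varphi(\lambda)=\lambda h(\lambda)$ with
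$$h(\lambda)=\frac2\pi\int_0^\infty w\sum_{i=0}^{n-1}(1-\lambda w)^i\,\frac{d\theta}{\theta^2}.$$
The function $h$ is nonincreasing on $[0,\sigma]$. For $i<n$,
$$(1-\sigma w+w/2)^i-(1-\sigma w)^i\ge\frac{iw}2(1-\sigma w)^n\ge\frac{iw}2e^{-2\sigma nw}.$$
Since $\sum_{i<n}i\ge n^2/4$, we get
$$h(\sigma-\tfrac12)-h(\sigma)\ge\frac1{4\pi}\int_0^\infty(nw)^2e^{-2\sigma nw}\,\frac{d\theta}{\theta^2}.$$

Restrict the integral to $[\theta_0,2\theta_0]$, where $\theta_0=\min\{1,\sqrt{U/n}\}$. There $\theta^2/3\le1-\cos\theta\le\theta^2/2$, so $\frac13\min\{1,n/U\}\le nw\le2$. The left side is bounded below by a positive constant because $n>M/B^2$. Hence
$$h(\sigma-\tfrac12)-h(\sigma)=\Omega(1/\theta_0)=\Omega\big(\sqrt{n/U}\big). \tag{5}$$

**Step 4: the gap.** An exact cover attains $\zeta_0=-Uh(\sigma)/(2n)$. This rational number can be computed by convolution.

Now let the formula be far, and fix a policy. Two sets that share an element have total load at most $2\sigma-1$, so the sets with $\lambda_j>\sigma-\frac12$ are disjoint. By Step 1, they carry load at most $U-\gamma M/\omega$. The other sets carry load at least $\gamma M/\omega$, and therefore
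$$\sum_j\lambda_jh(\lambda_j)\ge Uh(\sigma)+\frac{\gamma M}\omega\big(h(\sigma-\tfrac12)-h(\sigma)\big).$$
Dividing by $2n$ and using (5) proves the lemma. ∎

**Completing the proof for $n\ge2$.** By Lemmas 3 and 4, there is a constant $C_0\ge1$ such that every pair $(M,n)$ yields an instance with at most $C_0\min\{M,\sqrt{Mn}\}$ states. Its gap between satisfiable and far formulas is $\Omega(L\min\{1,\sqrt{M/n}\})$.

Given the function $n(\cdot)$, take the least $S$ with $S\ge C_0\min\{M,\sqrt{M\,n(S)}\}$. Build the instance for $n=n(S)$, and add unreachable states, ignored by $\mathcal F$, until there are exactly $S$ states. This takes time polynomial in $M$.

By minimality of $S$ and monotonicity of $n(\cdot)$, we have $S\le2C_0\min\{M,\sqrt{Mn}\}$. Hence
$$S+S^2/n=O(M),\qquad\log S=\Theta(\log M),$$
and the gap is $\Omega(L\min\{1,\sqrt{S/n}\})$. For small $c$, an estimate of the stated accuracy decides Gap-SAT. The three claims follow from Section 2.3, with $a'=a+1$.

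**The case $n=1$.** Use a start state followed by one layer per variable, in which the agent chooses one of the variable's two literals. Then $S=\Theta(M)$ and $T\le4M$. The utility
$$\mathcal F(d)=-\sum_C\Big(\frac1T-\sum_{\text{literals }s\text{ of }C}d(s)\Big)_+$$
is concave and $\omega$-Lipschitz. On an episode, it equals $-1/T$ times the number of violated clauses. So $\zeta_1^*=0$ for satisfiable formulas and $\zeta_1^*\le-\gamma/4$ for far ones. ∎

### A.6 Proof of Theorem 5 (Entropy and KL)

**Concavity.** For $x\ge0$,
$$x\log x=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\,\frac{dt}{t^2}.$$
Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$. By independence of the $n$ sketches,
$$\mathbb E\big[\bar m(s)\log\bar m(s)\big]=\int_0^\infty\Big(\big(\mathbb E_q\,e^{-t\,m(s)/n}\big)^n-1+(1-e^{-t})\,\mathbb E_q\,m(s)\Big)\frac{dt}{t^2}.$$
The $n$-th power of a nonnegative linear function of $q$ is convex, and the remaining terms are affine in $q$. Summing over $s$ shows that $G(q)=\mathbb EH(\bar m)+r\cdot\mathbb E_qm$ is concave.

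**Compression error.** Fix a policy $\pi$ of $\mathcal M_k$. By Lemma 1, $d_n$ and $\bar m$ have the same mean $\nu$, so the linear part of $\mathcal F$ causes no error. Draw $s\sim\nu$ independently of the episodes, and set $X=d_n(s)/\nu(s)$ and $Y=\bar m(s)/\nu(s)$. With $\phi(x)=x\log x$,
$$\mathbb EH(d_n)=H(\nu)-\mathbb E\phi(X),\qquad\mathbb EH(\bar m)=H(\nu)-\mathbb E\phi(Y).$$

Let $\eta=\sqrt{S/(nk)}\le1$ and $R=1+S/n$. Lemma 1 gives $\mathbb E|X-Y|\le\eta$. A variable in $[0,1]$ has variance at most its mean, so $\mathbb EX^2\le R$ and $\mathbb EY^2\le R$.

Let $\tilde\phi$ agree with $\phi$ on $[\eta,R/\eta]$ and continue along its tangents outside this interval. It is $(1+\log(R/\eta))$-Lipschitz. The tangent at $a$ lies below $\phi(x)$ by $x\log(x/a)-x+a$, which is at most $a$ for $x\le a$ and at most $x^2/a$ for $x\ge a$. Hence $0\le\phi(x)-\tilde\phi(x)\le\eta+\eta x^2/R$, and
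$$|\zeta_n(\pi)-G(q^\pi)|\le\eta\big(5+\log(R/\eta)\big)\le\varepsilon/3 ,$$
where the last step holds for the stated $k$ when $C$ is large.

**Optimization.** It remains to maximize $G$ over $Q$ within $\varepsilon/3$. The function $\mathbb EH(\bar m)$ is multilinear in the laws of the $n$ sketches, and $0\le H\le\log S$. So along any segment $q+t(q'-q)$, the second derivative of $G$ is at most
$$n(n-1)\|q'-q\|_1^2\log S\le4n^2\log S$$
in absolute value. For a concave function with such a bound $\Gamma$, the Frank–Wolfe method has error $O(\Gamma/j)$ after $j$ steps, even if step $i$ solves its linear problem only within $O(\Gamma/i)$ [27, Theorem 1]. Thus $O(n^2\log S/\varepsilon)$ steps suffice, and logarithms are needed only to inverse polynomial precision.

Each step maximizes a linear function over $Q$. This is the standard MDP $\mathcal M_k$ with terminal reward
$$m\mapsto n\,\mathbb E\,H\Big(\frac{m+m^{(2)}+\dots+m^{(n)}}n\Big)+r\cdot m ,$$
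where $m^{(2)},\dots,m^{(n)}$ are independent draws from the current iterate. Since $H$ is a sum over states, one-dimensional convolutions on $O(nk)$ points compute this reward. We maintain the iterate as a point of the flow polytope of $\mathcal M_k$, and Fact 1 turns the final point into a policy whose only memory is the sketch. ∎
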